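\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\alph*),leftmargin=2.2em,itemsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}

\title{The Minimax Cost of Tuning Recursive Q-Learning\\ over Many Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A dynamic treatment regime needs a fitted Q-function at each of its $K$ stages. We ask how much prediction risk, summed over stages, must be paid to match the best of $J$ backward Q-learning fits when fitting and tuning use the same data. We work in the Gaussian shift model for recursive Q-learning, with one coordinate per stage. The backward fits are arbitrary measurable maps, so hard model selection is allowed. Suppose that a stage influences the target $\ell$ stages earlier by at most $e^{-\ell/H}$, where $H\geq1$. When $y=K/(H\log J)$ is large, the minimax excess risk, in the worst case over such targets and libraries, is of order
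\[
 H^2\,\log J\,\log y\,(\log\log y)^2 .
\]
The upper and lower bounds agree up to universal constants. For targets of bounded dimension, an explicit rule attains this order by learning its weights from later stages through a low-pass version of Stein's risk estimate. For feedback decaying as $\ell^{-\beta}$ and fixed $J$, the order is $\log K(\log\log K)^2$ exactly when $\beta>1$. Under coordinate-representation and moment conditions, the guarantee for the explicit rule transfers to trials with a fixed number of stages.
\end{abstract}

\section{Introduction}\label{sec:intro}
Data from a sequential multiple assignment randomised trial (SMART) are commonly analysed by Q-learning, which fits one regression per stage, starting from the last \cite{Murphy}. Each fit supplies the response for the stage before it, so a model choice at one stage alters the comparisons made at earlier ones. Kojima \cite{Kojima} represents this feedback by recursive maps in a Gaussian shift model and combines $J$ completed fits with exponential weights built from Stein's risk estimate \cite{Stein}. His oracle inequality concerns one target stage, requires twice differentiable maps, and has a remainder involving their second derivatives. A regime, however, uses all $K$ fitted Q-functions, and applying the inequality stage by stage pays its remainder $K$ times. This raises the question of what it costs to tune the whole regime, and of how that cost depends on the distance over which feedback acts.

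For affine estimators with bounded linear parts, matching the best of $J$ candidates on the same data costs order $\log J$ \cite{LB,DS,Bellec}, and Peng \cite{Peng} has recently obtained the rate for their convex combinations. Recursive Akaike weighting and selection are not affine. The inequalities of Bellec and Zhang \cite{BZ} cover Lipschitz estimators, with remainders that can grow as a power of the dimension. Model selection in reinforcement learning usually relies on held-out data \cite{FS}. With time reversed, a backward fit is a causal filter, and the closest work is on universal filtering. Weissman et al.\ \cite{WOWSM} run prediction algorithms on unbiased loss estimates for finite alphabets, and logarithmic regret is known against linear filters of bounded signals \cite{MW,GH}. In continuous time, No and Weissman \cite{NW} identify minimax filtering regret with a channel capacity. For $J$ known signal laws and squared loss it is at most $2\log J$, however long the record. These results do not give the cost for arbitrary nonlinear fits in discrete Gaussian stages, even without feedback.

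We determine that cost in the Gaussian shift model. Under geometric decay of feedback with range $H$, we obtain its worst-case order jointly in $K$, $H$ and $J$. For fixed $H$ and $J$ the order is $\log K(\log\log K)^2$, without any smoothness or boundedness of the fits or any bound on the mean. The cost is therefore far below linear in $K$. It is nevertheless unbounded, in contrast to the affine and continuous-time results, and the iterated logarithm cannot be removed. For targets of bounded dimension we give an explicit rule of optimal order. Its library may contain hard selection by the Akaike information criterion (AIC). We also locate the power-law decay at which the rate breaks down.

Several tools have antecedents. The general upper bound follows the regret--capacity pattern of \cite{NW}, with an inequality in place of their information--estimation identity. That inequality is related to the regret--Hellinger bounds of Jiang and Zhang \cite{JZ} and Chen and Wu \cite{CW}. The latter obtain an upper bound with the same logarithmic factors for two sub-Gaussian priors, whereas we need one that is uniform over priors and their number. The iterated logarithm reflects the logarithmic Markov--Bernstein factor for the weight $e^{-|x|}$ \cite{NT}. Our lower bound uses the generating function of the Meixner--Pollaczek polynomials, a standard tool for such weights (see also \cite{BK}). The explicit rule combines iterated twicing \cite{Tukey} with a second-order analysis of exponential weights \cite{CMS}.

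Section~\ref{sec:model} formulates the problem. Section~\ref{sec:minimax} gives the minimax bounds. Section~\ref{sec:rule} constructs the tuning rule and transfers its guarantee to a trial, and Section~\ref{sec:discussion} discusses scope. All proofs are in the Supplementary Material below.

\section{Why the number of stages matters}\label{sec:model}

\subsection{Backward fits and the prediction target}
We observe $w\sim N_K(\delta,I_K)$ and write $\xi=w-\delta$. The coordinate $w_s$ represents the standardised added coefficient at stage $s$, after the downstream contribution has been removed. The stage-$t$ target is $A_t\delta$, where $A_t$ is a known $m_t\times K$ matrix whose columns $A_{ts}$ vanish for $s<t$. We call $A=(A_1,\ldots,A_K)$ the \emph{design}.

An estimator $f=(f_1,\ldots,f_K)$ is \emph{backward} if each $f_t$ is a Borel function of $(w_t,\ldots,w_K)$. The risk of any estimator is
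\[
 R(f,\delta)=\sum_{t=1}^K\E_\delta\|f_t(w)-A_t\delta\|^2 .
\]
The all-wide reference is $f_t=A_tw$.

The basic example iterates the comparison feedback of \cite{Kojima}:
\begin{equation}\label{eq:chain}
 f_t=g_t(w_t+\chi f_{t+1}),\quad f_{K+1}=0,\qquad A_{ts}=\chi^{s-t}\quad(s\geq t).
\end{equation}
Akaike weighting is $g_t(u)=u/\{1+\exp(1-u^2/2)\}$, and hard AIC is $g_t(u)=u\,1\{u^2>2\}$. Further rows of $A_t$ accommodate error transported into the narrow span. A stage with several coordinates can be split into consecutive scalar stages, with its target attached to the first.

The cost of tuning a library of $J\geq2$ backward fits is
\[
 \cE(A,J)=\sup_{f^1,\ldots,f^J}\ \inf_{\widehat f}\ \sup_\delta
 \Bigl\{R(\widehat f,\delta)-\min_jR(f^j,\delta)\Bigr\}.
\]
The last supremum is over those $\delta\in\R^K$ for which the minimum is finite. The tuned estimator $\widehat f$ knows the library and may use all of $w$ at every stage.

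A nonincreasing sequence $a=(a_0,a_1,\ldots)$ is an \emph{envelope} of $A$ if $\|A_{ts}\|\leq a_{s-t}$ for $s\geq t$. Let $\cE_K(a,J)$ be the supremum of $\cE(A,J)$ over $K$-stage designs with envelope $a$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $Z$ is standard normal with density $\phi$.

\subsection{How Stein weights can lose a constant at every stage}
The rule of \cite{Kojima} with a uniform prior uses weights proportional to $\exp(-S_j/T)$, where $S_j$ is Stein's risk estimate. Both direct ways of applying it to the whole regime can have excess risk of order $K$. Take $A_t\delta=\delta_t$, $\delta=0$ and $f^1=0$, so that $f^1$ has zero risk.

First let each stage use its own weights, and take $f_t^2=w_t$. The two criteria at stage $t$ are $w_t^2-1$ and $1$. The wide fit receives at least half the weight when $w_t^2>2$. For every $T>0$, the excess risk is therefore at least $K\,\E(Z^2;Z^2>2)/4$.

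Next use one set of weights for the summed criterion, and take $f_t^2=2+\cos(\omega w_t)$. As $\omega\to\infty$, the variable $(S_2-S_1)/\omega$ converges in law to $-2\sum_t\sin U_t$, with $U_t$ independent and uniform on $[0,2\pi]$. Hence $\Pr(S_2<S_1)\to1/2$. On that event the loss is at least $K/4$. For large $\omega$, the excess risk is at least $K/9$ for every $T>0$.

The first rule fails to pool evidence across stages. The second pools a criterion whose derivative term has uncontrolled variance. An optimal rule must avoid both problems.

\section{The minimax cost of tuning}\label{sec:minimax}

\subsection{Bounds for a general envelope}
For $x,y>0$, define
\[
 \lambda(y)=3+\log(1+y),\qquad
 \psi(y)=\min\{y,\ \lambda(y)\log^2\lambda(y)\},\qquad
 \Psi_J(x)=\psi\Bigl(\frac{x}{\log J}\Bigr)\log J .
\]
Thus $\psi(y)=y$ for $y\leq1$, and $\psi(y)\sim\log y\,(\log\log y)^2$ as $y\to\infty$. Since $\lambda(ry)\leq(1+\log r)\lambda(y)$,
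\begin{equation}\label{eq:doubling}
 \psi(y)\leq\psi(ry)\leq Cr\,\psi(y)\qquad(r\geq1).
\end{equation}
The first theorem assigns a cost to feedback at each scale of lags.

\begin{theorem}\label{thm:minimax}
Let $K\geq1$ and $J\geq2$.
\begin{enumerate}
\item For every nonincreasing envelope $a$,
\[
 c\max_{1\leq L\leq(K+1)/2}L^2a_{2L-2}^2\,\Psi_J(K/L)
 \ \leq\ \cE_K(a,J)\ \leq\
 C\Biggl\{\sum_{\substack{L=1,2,4,\ldots\\ L\leq K}}La_{L-1}\,\Psi_J(K/L)^{1/2}\Biggr\}^2 .
\]
The upper bound is achieved by a backward estimator.
\item Every design with $\|A_{tt}\|\geq1$ for all $t$ satisfies $\cE(A,J)\geq c\,\Psi_J(K)$.
\item Let $A_t\delta=\delta_t$. There are two fits, each multiplying $w_t$ by a smooth function of $w_t$ with values in $[0,1]$, against which every estimator has worst-case excess risk at least $c\log K$.
\end{enumerate}
\end{theorem}

Supplementary Sections~\ref{S:upper} and~\ref{S:lower} prove the upper and lower bounds.

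Part (b) shows that the growth in $K$ occurs for every nondegenerate design. Part (c) shows that an unbounded cost already arises for smooth averages of a narrow and a wide model.

\subsection{How the range of feedback determines the cost}
The two sides of Theorem~\ref{thm:minimax}(a) agree whenever one scale dominates the sum.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item If $a_\ell=e^{-\ell/H}$ and $1\leq H\leq K$, then
\[
 c\,H^2\,\Psi_J(K/H)\leq\cE_K(a,J)\leq C\,H^2\,\Psi_J(K/H).
\]
If the tuned estimator must itself be backward, the lower bound holds for the single design $A_{ts}=e^{-(s-t)/H}$.
\item If $A$ has a summable envelope $a$ and $\|A_{tt}\|\geq1$ for all $t$, then
\[
 c\,\Psi_J(K)\leq\cE(A,J)\leq C\Bigl(\sum_\ell a_\ell\Bigr)^2\Psi_J(K).
\]
\item Let $a_\ell=(1+\ell)^{-\beta}$, fix $\beta$ and $J$, and let $K\to\infty$. Then $\cE_K(a,J)$ has order $\log K(\log\log K)^2$ if $\beta>1$ and order $K^{2-2\beta}$ if $0\leq\beta<1$. It is at least $c\log^2K$ if $\beta=1$.
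\end{enumerate}
\end{corollary}

See Supplementary Section~\ref{S:rates} for the proof.

Part (a) says that the stages behave as $K/H$ groups, each with squared error amplified by $H^2$. Its upper bound applies to every library of recursions \eqref{eq:chain} with $|\chi|\leq e^{-1/H}$. The decay condition concerns only the target. The fitted recursions need not be contractive or forget their inputs.

\section{Sequential tuning and risk transfer}\label{sec:rule}
The upper bound in Theorem~\ref{thm:minimax} is proved by duality. Under geometric decay we now give an explicit rule.

\subsection{A risk criterion that needs no derivatives}
Fix an integer $N\geq4$ and put $\Lambda=\sqrt N\log N$. Let $\kappa$ be the real odd function with Fourier transform
\begin{equation}\label{eq:kernel}
 \widehat\kappa(\zeta)=\int e^{-i\zeta x}\kappa(x)\,dx
 =i\zeta\bigl\{1-\tanh^{2N}(\zeta/\sqrt N)\bigr\}.
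\end{equation}
The operator $Dh=\kappa*h$ differentiates low frequencies and suppresses high ones. It nearly satisfies Stein's identity, and its second moment is controlled without reference to $h'$.

\begin{lemma}\label{lem:filter}
We have $\int|\kappa|\leq C\sqrt N\log^2N$. For every bounded Borel $h$ and every $\theta\in\R$, with $x=\theta+Z$,
\begin{align}
 |\E\{Dh(x)-Zh(x)\}|&\leq Ce^{-cN}\|h\|_\infty,\label{eq:bias}\\
 \E\{Dh(x)\}^2+\E\{Zh(x)\}^2&\leq C\Lambda^2\bigl\{\E h(x)^2+e^{-cN}\|h\|_\infty^2\bigr\}.\label{eq:variance}
\end{align}
\end{lemma}

The lemma is proved in Supplementary Section~\ref{S:filter}.

For a nonzero row vector $r$ and a bounded function $h$ on $\R^K$, the directional version is
\[
 D_rh(w)=\|r\|\int\kappa(x)\,h(w-xr\tp/\|r\|)\,dx ,\qquad D_0=0.
\]
This one-dimensional integral reruns the backward fit on shifted data, so it retains comparison feedback.

\subsection{Weights learned from later stages}
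Let $H$ be an integer. \emph{Epoch} $p=1,\ldots,\lceil K/H\rceil$ consists of the stages $t$ with $K-pH<t\leq K-(p-1)H$. Epochs are thus numbered in fitting order. Form $B_{pq}$ by stacking the $A_t$ of epoch $p$ and setting all columns outside epoch $q$ to zero.

\medskip
\noindent\textbf{Algorithm 1. Sequential tuning of backward fits.}
\begin{enumerate}
\item Fix $N$, a temperature $T>0$ and positive prior weights $\pi_j$ summing to one. Let $h_t^j$ be the projection of $f_t^j-A_tw$ onto the centred ball of radius $\sqrt{2HN}$. Stack these vectors over epoch $p$ to obtain $\mathbf h_p^j$.
\item With $r_i$ denoting the rows of $B_{pq}$, compute
\[
 X_{pq}^j=\sum_iD_{r_i}\mathbf h_{p,i}^j,\qquad
 S_p^j=\|\mathbf h_p^j\|^2+2\sum_{q\leq p}X_{pq}^j .
\]
\item Set $\alpha_p^j\propto\pi_j\exp(-\sum_{q<p}S_q^j/T)$, normalised over $j$.
\item For $t$ in epoch $p$, return $\widehat f_t=A_tw+\sum_j\alpha_p^jh_t^j$.
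\end{enumerate}

The weights for an epoch depend only on epochs already fitted, so $\widehat f$ is backward.

\begin{theorem}\label{thm:rule}
Suppose that $\|A_{ts}\|\leq e^{-(s-t)/H}$ for an integer $1\leq H\leq K$ and that $m_t\leq m$ for all $t$. There is a constant $C_m$, depending only on $m$, with the following property. If $T\geq C_mH^2\Lambda^2$, then for every backward library and every $\delta\in\R^K$,
\begin{equation}\label{eq:oracle}
 R(\widehat f,\delta)\leq\min_j\{R(f^j,\delta)+T\log(1/\pi_j)\}+C_mKHe^{-cN}.
\end{equation}
\end{theorem}

Supplementary Section~\ref{S:rule} contains the proof.

Put $y=K/(H\log J)$. If $y\geq1$, take uniform prior weights, $N=\lceil C\lambda(y)\rceil$ with $C$ large, and $T=C_mH^2\Lambda^2$. Then $KHe^{-cN}\leq H^2\log J$, and the excess risk is at most a multiple of $H^2\Psi_J(K/H)$ that depends only on $m$. If $y<1$, the all-wide reference already has risk at most $2KH=2H^2\Psi_J(K/H)$. The order in Corollary~\ref{cor:rates}(a) is therefore attained in both cases.

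\subsection{Prediction risk in a trial}
Let $\widehat Q_{t,n}^{j}$, $j=0,\ldots,J$, be Q-learning estimates of $Q_{t,n}^*$ from $n$ participants, where $j=0$ is the all-wide reference. Errors are measured in a space $L_2(\nu_t)$. The maps and the design may depend on a finite-dimensional parameter $\vartheta$, and $f_t^0=A_tw$.

\begin{assumption}\label{ass}
The number of stages and the local mean $\delta$ are fixed. For each $t$:
\begin{enumerate}
\item There is a linear isometry $\Phi_t:\R^{m_t}\to L_2(\nu_t)$ such that, for all $j$,
\[
 \sqrt n(\widehat Q_{t,n}^{j}-Q_{t,n}^*)=U_{t,n}+\Phi_t\{f_t^j(w^{(n)};\vartheta)-A_t\delta\}+o_p(1).
\]
The squared norms of the left sides are uniformly integrable.
\item $(U_{t,n},w^{(n)})\Rightarrow(U_t,w)$, with $\E\|U_t\|^2<\infty$ and $\E(\Phi_t^*U_t\mid w_t,\ldots,w_K)=0$. Observable estimates satisfy $\widehat w-w^{(n)}\to_p0$ and $\widehat\vartheta\to_p\vartheta$.
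\item The design is continuous at $\vartheta$. The maps are jointly Borel and are continuous at $(w,\vartheta)$ for almost every $w$.
\end{enumerate}
\end{assumption}

Conditions (a) and (b) are the representation conditions of \cite[Assumption~1]{Kojima}, imposed at every stage with common coordinates and with scale factors absorbed into the maps. Condition (c) replaces the differentiability required there, and it allows hard AIC in \eqref{eq:chain}.

Write $h_t^j=c_t^j(f_t^j-A_tw)$, where $c_t^j=\min\{1,\sqrt{2HN}/\|f_t^j-A_tw\|\}$. For $t$ in epoch $p$, set $\beta_t^j=\alpha_p^jc_t^j$ for $j\geq1$ and $\beta_t^0=1-\sum_{j\geq1}\beta_t^j$. The tuned Q-function is the convex combination
\[
 \widehat Q_{t,n}=\sum_{j=0}^J\beta_t^j(\widehat w;\widehat\vartheta)\,\widehat Q_{t,n}^{j}.
\]

\begin{corollary}\label{cor:transfer}
Under Assumption~\ref{ass}, with $C_0=\sum_t\E\|U_t\|^2$,
\[
 n\sum_t\E\|\widehat Q_{t,n}-Q_{t,n}^*\|^2\to C_0+R(\widehat f,\delta),\qquad
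 n\sum_t\E\|\widehat Q_{t,n}^{j}-Q_{t,n}^*\|^2\to C_0+R(f^j,\delta).
\]
If the conditions of Theorem~\ref{thm:rule} hold at $\vartheta$, these limiting risks satisfy \eqref{eq:oracle}.
\end{corollary}

The proof, in Supplementary Section~\ref{S:transfer}, adapts the transfer argument of \cite{Kojima}.

\section{Discussion}\label{sec:discussion}
Backward fitting creates comparison feedback, and it also orders the data. Later stages can then be used to judge the specifications applied at earlier ones. When feedback has a fixed summable envelope, this makes the total cost of tuning a fixed number of fits nearly logarithmic in the number of stages, with no regularity condition on the fits.

The lower bounds concern worst-case libraries, and a particular Akaike library may be cheaper to tune. The library behind Theorem~\ref{thm:minimax}(b) has the form \eqref{eq:chain} when $\chi=0$. For $\chi\neq0$ it adjusts $w_t$ before adding the downstream fit, and we claim no matching lower bound within the narrower class \eqref{eq:chain}. The exact order at $\beta=1$ in Corollary~\ref{cor:rates}(c) is not determined. The Gaussian bounds are nonasymptotic, whereas the transfer result fixes $K$ and needs Assumption~\ref{ass} to be checked for the trial at hand. We have not optimised the constants or studied Algorithm~1 numerically.

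\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Lemma~\ref{lem:filter}}\label{S:filter}
Put $\rho=\sqrt N\geq2$. Since $D$ commutes with translations, we may take $\theta=0$.

\paragraph{The multiplier in a strip.}
For $z=u+iv$ with $|v|\leq\pi/4$,
\[
 |\tanh z|^2=\frac{\cosh2u-\cos2v}{\cosh2u+\cos2v}\leq1,\qquad
 |1-\tanh^2z|=\frac2{\cosh2u+\cos2v}\leq4e^{-2|u|}.
\]
Consequently
\[
 |\widehat\kappa(\rho z)|\leq\rho(1+|u|)\min\{2,4Ne^{-2|u|}\}\leq C\Lambda .
\]
For real $b$ with $|b|\leq\rho$, a contour shift shows that $\kappa(x)e^{bx/2}$ has transform $\widehat\kappa(\zeta+ib/2)$. Plancherel's identity at $b=\pm\rho$ gives $\int\kappa^2e^{\rho|x|}\leq C\rho^3\log^3N$. By Cauchy--Schwarz, $\int|\kappa|\leq C\rho\log^{3/2}N$, which implies the first claim. Plancherel's identity also gives, for compactly supported $g\in L_2$,
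\begin{equation}\label{eq:tilt}
 \int(Dg)^2e^{bx}\,dx\leq C\Lambda^2\int g^2e^{bx}\,dx\qquad(|b|\leq\rho).
\end{equation}

\paragraph{The second moment.}
Define
\[
 W(x)=\int_{-\rho}^{\rho}e^{bx}\phi(b)\,db=e^{x^2/2}\Pr(|x+Z|\leq\rho).
\]
Integrating \eqref{eq:tilt} over $b$ yields $\int(Dg)^2W\leq C\Lambda^2\int g^2W$. Since $\kappa$ is odd, $\int g\,Dh=-\int h\,Dg$. Duality therefore gives
\[
 \int(Dh)^2/W\leq C\Lambda^2\int h^2/W .
\]
We have $1/W(x)\geq e^{-x^2/2}$ everywhere. For $|x|\leq\rho$ we have $1/W(x)\leq3e^{-x^2/2}$, because $\Pr(0\leq Z\leq1)>1/3$. For $x>\rho$, restricting the integral to $b\in[\rho-1,\rho]$ gives $W(x)\geq e^{x-\rho}e^{N/2}/3$. As $W$ is even, $\int_{|x|>\rho}1/W\leq6e^{-N/2}$. These bounds prove \eqref{eq:variance} for $Dh$. The other term satisfies $\E Z^2h^2\leq N\E h^2+\|h\|_\infty^2\E(Z^2;Z^2>N)$.

\paragraph{The bias.}
We have $\E\{Dh(Z)-Zh(Z)\}=\int hg$, where $g=\phi'-\kappa*\phi$ has transform
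\[
 \widehat g(\zeta)=i\zeta\tanh^{2N}(\zeta/\rho)\,e^{-\zeta^2/2}.
\]
Since $\tanh^21<e^{-1/2}$, considering $|\zeta|\leq\rho$ and $|\zeta|>\rho$ separately gives
$\tanh^{2N-2}(\zeta/\rho)e^{-\zeta^2/4}\leq Ce^{-N/4}$. Thus
$|\widehat g|+|\widehat g\,'|\leq CNe^{-N/4}(1+\zeta^2)e^{-\zeta^2/4}$. Finally,
$\|g\|_1\leq C(\|\widehat g\|_2+\|\widehat g\,'\|_2)\leq Ce^{-cN}$, which proves \eqref{eq:bias}. \qed

\section{The upper bound in Theorem~\ref{thm:minimax}}\label{S:upper}
Write $\MI$ for mutual information and $\Ent$ for Shannon entropy. Let $\cF_t=\sigma(w_t,\ldots,w_K)$, which is trivial for $t>K$.

\subsection{The value of a label in one observation}
\begin{lemma}\label{lem:info}
Let $(I,\theta)$ take finitely many values, let $Z$ be independent of it, and put $x=\theta+Z$. For every integer $N\geq4$,
\[
 \E\{\E(\theta\mid x,I)-\E(\theta\mid x)\}^2\leq\min\{1,\ C\Lambda^2\MI(I;x)+Ce^{-cN}\}.
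\]
\end{lemma}

\begin{proof}
Put $g(x)=\E(Z\mid x)$ and $u_i(x)=\E(Z\mid x,I=i)-g(x)$. The left side equals $\E u_I^2$, which is at most $\E Z^2=1$. Jensen's inequality bounds both $\E e^{g^2/4}$ and $\E e^{u_I^2/16}$ by $\sqrt2$. Define
\[
 h_i=u_i1\{u_i^2\leq N\},\qquad \widetilde g=g1\{g^2\leq N\},\qquad F(i,x)=Dh_i(x)-h_i(x)\widetilde g(x),
\]
and let $V=\E h_I^2$. The exponential moments give $\E u_I^2\leq V+Ce^{-cN}$ and $\E|g-\widetilde g|\leq Ce^{-cN}$.

Let $I'$ be a copy of $I$ independent of $(I,\theta,Z)$. Apply \eqref{eq:bias} conditionally on the label and $\theta$. This gives
\begin{align*}
 \E F(I,x)&=\E\{h_I(Z-g)\}+O(e^{-cN})=V+O(e^{-cN}),\\
 \E F(I',x)&=\E\{h_{I'}(Z-g)\}+O(e^{-cN})=O(e^{-cN}).
\end{align*}
Let $p$ and $q$ be the densities of $(I,x)$ and $(I',x)$, and put $d^2=\int(\sqrt p-\sqrt q)^2$. Then $d^2\leq\MI(I;x)$. Since $q\leq2p+2(\sqrt p-\sqrt q)^2$, we have $\E h_{I'}^2\leq2V+2Nd^2$. By \eqref{eq:variance},
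\[
 \int F^2(p+q)\leq C\Lambda^2(V+Nd^2+e^{-cN}).
\]
Cauchy--Schwarz gives $|\int F(p-q)|\leq d\{2\int F^2(p+q)\}^{1/2}$, and so
\[
 V\leq C\Lambda d\,(V+Nd^2+e^{-cN})^{1/2}+Ce^{-cN}.
\]
As $N\leq\Lambda^2$, it follows that $V\leq C\Lambda^2d^2+Ce^{-cN}$.
\end{proof}

\subsection{Summation over stages and lags}
Give $(I,\delta)$ a finitely supported prior with $I\in\{1,\ldots,J\}$. Put
\begin{equation}\label{eq:gap}
 M_t=\E(\delta\mid\cF_t,I)-\E(\delta\mid\cF_t),\qquad
 \mathrm{Gap}=\sum_t\E\|A_tM_t\|^2 .
\end{equation}
By orthogonality, $\mathrm{Gap}$ is the amount by which revealing $I$ reduces the Bayes risk among backward estimators. We show that $\mathrm{Gap}\leq\Gamma$, where $\Gamma$ is the upper bound in Theorem~\ref{thm:minimax}(a).

Fix a power of two $L\leq K$, and let $b$ be a unit vector supported on $\{t,\ldots,t+2L-2\}$. Let $\cG$ be generated by the component of $(w_t,\ldots,w_K)$ orthogonal to $b$. Then $b\tp\xi$ is standard normal and independent of $(\cG,I,\delta)$. Moreover, $\cG$ and $b\tp w$ generate $\cF_t$, and $\cF_{t+2L-1}\subseteq\cG$. Hence
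\[
 \MI(I;b\tp w\mid\cG)\leq\iota_t:=\Ent(I\mid\cF_{t+2L-1})-\Ent(I\mid\cF_t).
\]
Lemma~\ref{lem:info}, applied conditionally on $\cG$, gives
\begin{equation}\label{eq:direction}
 \E(b\tp M_t)^2\leq\min\{1,\ C\Lambda^2\iota_t+Ce^{-cN}\}.
\end{equation}
Each one-step entropy decrement occurs in at most $2L-1$ of the $\iota_t$, so $\sum_t\iota_t\leq2L\log J$.

Let $A_t^{(L)}$ keep the columns of $A_t$ with $L-1\leq s-t\leq2L-2$ and be zero elsewhere. Its squared Frobenius norm is at most $La_{L-1}^2$. Applying \eqref{eq:direction} to each of its rows gives
\[
 \sum_t\E\|A_t^{(L)}M_t\|^2\leq La_{L-1}^2\min\{K,\ C\Lambda^2L\log J+CKe^{-cN}\}.
\]
Choose $N=\lceil C\lambda(K/(L\log J))\rceil$ with $C$ large enough that $Ke^{-cN}\leq L\log J$. The right side is then at most $CL^2a_{L-1}^2\Psi_J(K/L)$. Since $A_t=\sum_LA_t^{(L)}$, Minkowski's inequality gives $\mathrm{Gap}\leq\Gamma$.

\subsection{From priors to an estimator}
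Fix a backward library and put $R_*(\delta)=\min_jR(f^j,\delta)$. Let $\Theta$ be a finite set on which $R_*$ is finite. For any prior on $\Theta$, take $I=I(\delta)$ to be a minimising index. The estimator $f^I$ is backward once $I$ is revealed. The Bayes risk among backward estimators is therefore at most $\E R_*(\delta)+\Gamma$. By the minimax theorem for a finite parameter set and convex loss, for each $\eta>0$ some backward estimator belongs to all the sets
\[
 \mathcal C_{\delta,\eta}=\{f\text{ backward}:R(f,\delta)\leq R_*(\delta)+\Gamma+\eta\},\qquad\delta\in\Theta.
\]

View these sets in the Hilbert space $\bigoplus_tL_2(\R^{K-t+1},e^{-\|x\|^2}dx;\R^{m_t})$. They are convex, and they are closed by Fatou's lemma. They are bounded because $e^{-\|x\|^2}$ is at most a constant multiple of any Gaussian density with identity covariance. They are thus weakly compact, and we have shown that they have the finite intersection property. A common element satisfies $R(f,\delta)\leq R_*(\delta)+\Gamma$ for every $\delta$. \qed

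\section{The lower bounds in Theorem~\ref{thm:minimax}}\label{S:lower}

\subsection{Two priors that are hard to distinguish}
We seek priors $(1\pm u)G$ that cannot be reliably distinguished from $k$ observations but have well-separated Bayes rules.

\begin{lemma}\label{lem:pair}
For each integer $k\geq1$ there are a symmetric law $G$ with all moments finite and an even function $u$, with $|u|\leq1$ and $\int u\,dG=0$, for which the following holds. If $\theta\sim G$, $x=\theta+Z$ and $r(x)=\E\{u(\theta)\mid x\}$, then
\[
 \E r(x)^2\leq\frac1{4k},\qquad k\,\E r'(x)^2\geq c\,\psi(k).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounded $k$.} Take $G=N(0,1)$, $\omega^2=2\log(4k)$ and $u(\theta)=(\cos\omega\theta-e^{-\omega^2/2})/2$. Then
\begin{equation}\label{eq:cosine}
 r(x)=\tfrac12\{e^{-\omega^2/4}\cos(\omega x/2)-e^{-\omega^2/2}\},\qquad
 r^2\leq\frac1{4k},\qquad k\,\E r'^2\geq c\log(4k).
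\end{equation}
This suffices for $k$ below any fixed constant. From now on $k$ is large, $d=\lfloor\{(\log k)/2\}^{1/2}\rfloor$, and $\omega$, $G$ and $u$ are chosen afresh.

\emph{Step 2: a polynomial close to a cosine.} The function $z(v)=\pi^{-1}\arctan v$ is odd, has Taylor coefficients of modulus at most one, and maps the unit disc into $|\operatorname{Re}z|<1/4$. Write $e^{z(v)y}=\sum_lp_l(y)v^l$. Each $p_l$ is a real polynomial with the parity of $l$. For real $y$, Cauchy's estimate gives $|p_l(y)|\leq e^{|y|/4}$. Differentiating the generating function in $y$ then gives $|p_l'(y)|\leq le^{|y|/4}$. Since $|z(v)|<1/4$ on $|v|=1/2$, we also have $|p_l(y)|\leq2^le^{|y|/4}$ for complex $y$.

Let $\tau=1-d^{-1/2}$. Then $z(i\tau)=i\omega$, where $\omega=\pi^{-1}\operatorname{artanh}\tau\geq(\log d)/(4\pi)$. Define the even polynomial $P=\sum_{2l\leq d}(-\tau^2)^lp_{2l}$, a truncation of the series for $\cos\omega y$. For large $d$ we have $\sum_{l>d}(1+l)\tau^l\leq1$. Therefore
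\begin{align}
 |P(y)-\cos\omega y|+|P'(y)+\omega\sin\omega y|&\leq e^{|y|/4}&&(y\in\R),\label{eq:Preal}\\
 |P(y)|&\leq2^{d+1}e^{|y|/4}&&(y\in\mathbb C).\label{eq:Pcomplex}
\end{align}

\emph{Step 3: the prior.} Let $Q(\theta)=\E P(2d\,\theta+\sqrt2\,i\,dZ)$, a real even polynomial, and let $\phi_2$ be the $N(0,2)$ density. Under a standard normal prior, $\theta$ given $x$ is $N(x/2,1/2)$. The mean value property of $P$ under a circular complex Gaussian therefore gives
\begin{equation}\label{eq:deconv}
 \{(Q\phi)*\phi\}(x)=P(xd)\,\phi_2(x).
\end{equation}
By \eqref{eq:Pcomplex}, for large $d$,
\[
 0<M:=\int|Q|\phi\leq2^{d+3}e^{d^2/8+d^2/16}\leq e^{d^2/4}.
\]
Put $\eta=e^{-d^2/2}$. Let $G$ have atoms of mass $(1-\eta)/2$ at $\pm d$ and an absolutely continuous part with density $\eta|Q|\phi/M$. The density of $x$ is
\[
 \mu(x)=\eta\{(1-\eta)\phi(x)\cosh(xd)+\widetilde\mu(x)\},
\]
where $\widetilde\mu$ is a Gaussian mixture density, so that $0\leq\widetilde\mu\leq1$ and $|\widetilde\mu'|\leq1$. Let $u_0$ vanish at $\pm d$ and equal $\operatorname{sign}Q$ elsewhere. By \eqref{eq:deconv},
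\[
 r_0(x):=\E\{u_0(\theta)\mid x\}=M^{-1}P(xd)\,b(x),\qquad b=\eta\phi_2/\mu .
\]

\emph{Step 4: the two norms.} Put $\nu=\eta/(M^2d)$, so that $\nu\geq e^{-2d^2}\geq1/k$. The ratio $\phi_2^2/\phi$ is constant. Hence \eqref{eq:Preal} gives
\[
 \E r_0^2\leq\frac{C\eta}{M^2}\int\frac{e^{|x|d/2}}{\cosh(xd)}\,dx\leq C_1\nu
\]
for a universal $C_1\geq1$. On $|x|\leq1/d$ we have $c\eta\leq\mu\leq C\eta$, $c\leq b\leq C$ and $|b'|\leq Cd$. On that interval,
\[
 r_0'(x)=(d/M)\{-\omega\,b(x)\sin(\omega xd)+O(1)\}.
\]
Integrating over it gives $\E r_0'^2\geq c\nu d^2\omega^2$ for large $d$.

Finally, take $u=(4C_1k\nu)^{-1/2}(u_0-\int u_0\,dG)$. The prefactor is at most $1/2$, so $|u|\leq1$. Centring does not increase $\E r_0^2$ or change $r_0'$. Thus $\E r^2\leq1/(4k)$ and $k\,\E r'^2\geq cd^2\log^2d\geq c\,\psi(k)$.
\end{proof}

\subsection{A backward library of Bayes rules}
\begin{lemma}\label{lem:lower}
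Let $b_1,\ldots,b_k\in\R^K$ be orthonormal, with $\sum_t\|A_tb_i\|^2\geq\sigma^2$ for each $i$. Suppose that $A_tb_i=0$ unless $b_i$ is supported on $\{t,\ldots,K\}$. Then $\cE(A,J)\geq c\sigma^2\Psi_J(k)$.
\end{lemma}

\begin{proof}
Let $B=\min\{k,\lfloor\log_2J\rfloor\}$ and $k_0=\lfloor k/B\rfloor$. Keep $Bk_0$ of the vectors and divide them into $B$ groups of size $k_0$. Take $G,u,r$ from Lemma~\ref{lem:pair} for $k_0$, and let $\mu=G*\phi$. The priors $(1\pm u)G$ have even marginal densities $\mu_\pm=(1\pm r)\mu$. Their Bayes rules $\gamma_\pm(x)=x+\mu_\pm'(x)/\mu_\pm(x)$ are odd, and
\[
 \gamma_+-\gamma_-=2r'/(1-r^2).
\]

Draw one uniform sign for each group, independently. Call the vector of signs $I$, and write $I(i)$ for the sign of the group containing $i$. Given $I$, draw $\theta_i\sim\{1+I(i)u\}G$ independently and set $\delta=\sum_i\theta_ib_i$. The statistics $x_i=b_i\tp w$ are sufficient. The library
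\[
 f_t^I=\sum_i\gamma_{I(i)}(x_i)\,A_tb_i=\E(A_t\delta\mid w,I)
\]
has $2^B\leq J$ members, which we repeat if necessary. It is backward by the support condition.

Average the excess risk over this prior. By orthogonality, every estimator has worst-case excess risk at least
\[
 \sum_t\E\Bigl\|\sum_ie_iA_tb_i\Bigr\|^2,\qquad e_i=\E(\theta_i\mid w,I)-\E(\theta_i\mid w).
\]
Here $e_i=[1\{I(i)=+\}-\Pr\{I(i)=+\mid w\}]\,(\gamma_+-\gamma_-)(x_i)$. Reversing the sign of $x_i$ preserves the law of $(I,x)$, reverses $e_i$, and leaves every other $e_{i'}$ unchanged. The cross terms therefore vanish, and the bound is at least $\sigma^2\sum_i\E e_i^2$.

Let $p_\pm$ be the product of $\mu_\pm$ over the group of $i$, and let $q_\pm$ be the same product without the factor $i$. Then
\[
 \E e_i^2=\frac12\int\frac{p_+p_-}{p_++p_-}\,(\gamma_+-\gamma_-)^2(x_i)
 \geq\int\min(p_+,p_-)\,\frac{r'^2}{(1-r^2)^2}(x_i).
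\]
We have $\min(p_+,p_-)\geq\mu(x_i)\{1-|r(x_i)|\}\min(q_+,q_-)$ and $(1-|r|)/(1-r^2)^2\geq1/2$. By Cauchy--Schwarz,
\[
 \int\min(q_+,q_-)\geq\frac12\Bigl(\int\sqrt{q_+q_-}\Bigr)^2\geq\frac12(1-\E r^2)^{2k_0}\geq\frac14,
\]
where moments of $r$ and $r'$ are taken under $\mu$. Consequently
\begin{equation}\label{eq:each}
 \E e_i^2\geq\E r'^2/8 ,
\end{equation}
and $\cE(A,J)\geq c\sigma^2B\psi(k_0)$. If $B=k$, then $B\psi(k_0)=k\geq\Psi_J(k)$. Otherwise $B\geq c\log J$ and $k_0\geq k/(3\log J)$, and \eqref{eq:doubling} completes the proof.
\end{proof}

\subsection{Completion of the proof}\label{S:blocks}
For part (a), fix $L$ and let $k=\lfloor K/(2L-1)\rfloor\geq K/(4L)$. For $i\leq k$ put $o_i=(2L-1)(i-1)$. Let $b_i$ be $L^{-1/2}$ times the indicator of $\{o_i+L,\ldots,o_i+2L-1\}$. Set $A_t=a_{2L-2}\sqrt L\,b_i\tp$ for $o_i<t\leq o_i+L$, and $A_t=0$ at all other stages. Nonzero entries occur only at lags $0,\ldots,2L-2$, so $a$ is an envelope. Lemma~\ref{lem:lower} applies with $\sigma=La_{2L-2}$, and \eqref{eq:doubling} gives the claim.

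For part (b), apply Lemma~\ref{lem:lower} to the $K$ coordinate vectors with $\sigma=1$.

For part (c), repeat that argument with $J=2$, using the priors of \eqref{eq:cosine} with $k=K$. By \eqref{eq:each}, the worst-case excess risk is at least $c\log(4K)$. The two fits are $\gamma_\pm(w_t)$, where $\gamma_\pm(x)=x/2\pm r'(x)/\{1\pm r(x)\}$. We have $|r|\leq1/2$ and $|r'(x)|\leq\omega^2e^{-\omega^2/4}|x|/8\leq|x|/(2e)$. The weights $\gamma_\pm(x)/x$ are therefore smooth and lie in $[0,1]$. \qed

\section{Proof of Corollary~\ref{cor:rates}}\label{S:rates}
All sums over $L$ run through powers of two.

(a) For $L\leq H$, \eqref{eq:doubling} gives $\Psi_J(K/L)\leq C(H/L)\Psi_J(K/H)$. For $L>H$ we use monotonicity. The sum in Theorem~\ref{thm:minimax}(a) is then at most
\[
 C\Psi_J(K/H)^{1/2}\Bigl(\sum_{L\leq H}\sqrt{HL}+\sum_{L>H}Le^{-L/H}\Bigr)\leq CH\Psi_J(K/H)^{1/2}.
\]
For the lower bound take $L=\lceil H/2\rceil$, for which $a_{2L-2}\geq e^{-1}$.

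Now let $A_{ts}=e^{-(s-t)/H}$ and require the tuned estimator to be backward. Use this $L$, the vectors $b_i$ of Section~\ref{S:blocks} and the prior of Lemma~\ref{lem:lower}. Take the library $f_t^I=\E(A_t\delta\mid\cF_t,I)$. The worst-case excess risk is at least the quantity $\mathrm{Gap}$ in \eqref{eq:gap}.

Consider a retained index $i$ and a stage $t$ with $o_i<t\leq o_i+L$. Apart from independent noise, $\cF_t$ contains exactly the $x_{i'}$ with $i'\geq i$. Also $A_tb_{i'}=0$ for $i'<i$, and $A_tb_i\geq\sqrt L/e$. The symmetry argument and \eqref{eq:each} remain valid when $q_\pm$ has fewer factors. Hence $\E(A_tM_t)^2\geq cL\,\E r'^2$. Summing over these stages gives $cL^2B\psi(k_0)\geq cH^2\Psi_J(K/H)$.

(b) Monotonicity gives $\sum_LLa_{L-1}\leq2\sum_\ell a_\ell$ and $\Psi_J(K/L)\leq\Psi_J(K)$. Apply parts (a) and (b) of Theorem~\ref{thm:minimax}.

(c) The case $\beta>1$ follows in the same way. For $\beta<1$, the upper bound follows from $\Psi_J(x)\leq C_{J,\beta}\,x^{1-\beta}$ for $x\geq1$, and the lower bound from $L=\lceil K/2\rceil$.

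For $\beta=1$, take $A_{ts}=a_{s-t}$, $b=K^{-1/2}(1,\ldots,1)\tp$ and the two constant fits $f_t=\pm A_tb$. Under the uniform prior on $\delta=\pm b$, the better fit has zero risk. The Bayes risk is $\E\{1-\tanh^2(1+Z)\}\sum_t(A_tb)^2$, which is at least $c\log^2K$. \qed

\section{Proof of Theorem~\ref{thm:rule}}\label{S:rule}
In this section $C$ may depend on $m$, and $\varepsilon=e^{-cN}$ for a sufficiently small universal $c$.

\paragraph{Projection and scaling.}
Since $\|A_t\|_F^2\leq2H$, Jensen's inequality gives $\E\exp\{\|A_t\xi\|^2/(8H)\}\leq\sqrt2$. When $\|A_t\xi\|^2\leq2HN$, projection does not increase the loss. Otherwise the projected fit has loss $\|h_t^j+A_t\xi\|^2\leq4\|A_t\xi\|^2$. Projection thus increases each library risk by at most $CKH\varepsilon$. It suffices to compare $\widehat f$ with the projected fits.

Divide the projected fits and the targets by $H$, and divide $T$ by $H^2$. The weights are unchanged. In these units,
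\begin{equation}\label{eq:scaled}
 \|B_{pq}\|_F\leq e^{1-(p-q)},\qquad\|\mathbf h_p^j\|^2\leq2N,\qquad
 \sum_i\max_j\|\mathbf h_{p,i}^j\|_\infty^2\leq2mN .
\end{equation}
Define
\[
 Y_{pq}^j=(\mathbf h_p^j)\tp B_{pq}\xi,\qquad
 \Delta_p^j=\|\mathbf h_p^j\|^2+2\sum_{q\leq p}Y_{pq}^j .
\]
Then $\Delta_p^j$ is the epoch-$p$ loss of projected fit $j$ minus that of the all-wide reference.

For a family $F=(F^j)_j$, write $\langle F\rangle_p=\sum_j\alpha_p^jF^j$ and $\Var_pF=\langle\|F-\langle F\rangle_p\|^2\rangle_p$. Define the seminorm $[F]_p=(\E\Var_pF)^{1/2}$. The epoch-$p$ loss of $\widehat f$ minus that of the reference is
\begin{equation}\label{eq:convexity}
 \langle\Delta_p\rangle_p-\Var_p\mathbf h_p .
\end{equation}
We will absorb the error terms into the negative variance. Put $v_p=[\mathbf h_p]_p+\varepsilon$.

\paragraph{Stability of the weights.}
The bound on $\int|\kappa|$ and \eqref{eq:scaled} give $|S_p^j|\leq C\Lambda^2$. For large $C_m$ we thus have $|S_p^j|\leq T/8$, and so $e^{-1/4}\leq\alpha_{p+1}^j/\alpha_p^j\leq e^{1/4}$. Since $\Var_pF=\min_z\langle\|F-z\|^2\rangle_p$,
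\begin{equation}\label{eq:stable}
 [F]_p\leq e^{|p-q|/8}[F]_q .
\end{equation}

\paragraph{Bias and variance of the criterion.}
Let $r$ be a nonzero row of $B_{pq}$. The weights $\alpha_q$ depend only on epochs before $q$, so they are constant in direction $r$. This has two consequences. First, $D_r$ commutes with $\langle\cdot\rangle_q$. Second, if $j$ is drawn from $\alpha_q$ given $w$, then $r\xi/\|r\|$ is standard normal conditionally on $j$ and on the component of $w$ orthogonal to $r$.

Apply \eqref{eq:bias} to the coordinates of $\mathbf h_p^j$, and apply \eqref{eq:variance} to those of $\mathbf h_p^j-\langle\mathbf h_p\rangle_q$. Sum over rows using the triangle inequality, Cauchy--Schwarz and \eqref{eq:scaled}. We obtain
\begin{align}
 |\E(X_{pq}^j-Y_{pq}^j)|+|\E\langle X_{pq}-Y_{pq}\rangle_q|&\leq Ce^{-(p-q)}\varepsilon,\label{eq:smallbias}\\
 [X_{pq}]_q+[Y_{pq}]_q&\leq C\Lambda e^{-(p-q)}([\mathbf h_p]_q+\varepsilon).\notag
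\end{align}
Two applications of \eqref{eq:stable} now give
\begin{equation}\label{eq:spread}
 [X_{pq}]_u+[Y_{pq}]_u\leq C\Lambda e^{-(p-q)/2}v_p\qquad(q\leq u\leq p).
\end{equation}
By \eqref{eq:scaled} we also have $\Var_p\|\mathbf h_p\|^2\leq8N\Var_p\mathbf h_p$. Therefore
\begin{equation}\label{eq:Sspread}
 [S_p]_p\leq C\Lambda v_p .
\end{equation}

\paragraph{Feedback into the weights.}
The loss in epoch $p$ involves noise from epochs $q<p$, which has already influenced $\alpha_p$. We therefore need \eqref{eq:smallbias} with $\alpha_p$ in place of $\alpha_q$. For any scalar family $F$,
\[
 |\langle F\rangle_{u+1}-\langle F\rangle_u|
 =\frac{|\Cov_u(e^{-S_u/T},F)|}{\langle e^{-S_u/T}\rangle_u}
 \leq\frac{e^{1/4}}T(\Var_uS_u\,\Var_uF)^{1/2}.
\]
Take $F=Y_{pq}-X_{pq}$ and telescope over $u=q,\ldots,p-1$. By \eqref{eq:smallbias}--\eqref{eq:Sspread} and Cauchy--Schwarz,
\[
 \E\langle\Delta_p-S_p\rangle_p
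 \leq C\varepsilon+\frac{C\Lambda^2}T\sum_{q<p}e^{-(p-q)/2}\sum_{u=q}^{p-1}v_uv_p
 \leq C\varepsilon+\frac{C\Lambda^2}T\sum_{u<p}e^{-(p-u)/2}v_uv_p .
\]
There are at most $2K/H$ epochs, and $2v_uv_p\leq v_u^2+v_p^2$. Hence
\begin{equation}\label{eq:drift}
 \sum_p\E\langle\Delta_p-S_p\rangle_p\leq\frac{CK\varepsilon}H+\frac{C\Lambda^2}T\sum_pv_p^2 .
\end{equation}

\paragraph{Conclusion.}
Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\[
 \log\sum_j\pi_je^{-\sum_pS_p^j/T}=\sum_p\log\langle e^{-S_p/T}\rangle_p
 \leq\sum_p\Bigl(-\frac{\langle S_p\rangle_p}T+\frac{\Var_pS_p}{T^2}\Bigr).
\]
Keep only the term $j$ on the left and take expectations. With \eqref{eq:smallbias}, \eqref{eq:Sspread} and \eqref{eq:drift}, this gives
\[
 \sum_p\E\langle\Delta_p\rangle_p\leq\sum_p\E\Delta_p^j+T\log(1/\pi_j)+\frac{C\Lambda^2}T\sum_pv_p^2+\frac{CK\varepsilon}H .
\]
Choose $C_m$ so that $C\Lambda^2/T\leq1/2$. Since $v_p^2/2\leq[\mathbf h_p]_p^2+\varepsilon^2$, the variance in \eqref{eq:convexity} absorbs the third term on the right, up to $CK\varepsilon/H$. Multiplying by $H^2$ restores the original units and proves \eqref{eq:oracle}. \qed

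\section{Proof of Corollary~\ref{cor:transfer}}\label{S:transfer}
The functions $h_t^j$ and $c_t^j$ are bounded and are continuous at $(w,\vartheta)$ for almost every $w$. Consider a row $r$ of some $B_{pq}$ and a coordinate $h$ of $\mathbf h_p^j$. Suppose first that $r\neq0$ at $\vartheta$. By Fubini's theorem, for almost every $w$, the point $(w-xr\tp/\|r\|,\vartheta)$ is a continuity point of $h$ for almost every $x$. Dominated convergence makes $D_rh$ jointly continuous at such $(w,\vartheta)$. If $r=0$ at $\vartheta$, continuity follows from $|D_rh|\leq\|r\|\,\|\kappa\|_1\|h\|_\infty$. Every $\beta_t^j$ is therefore continuous at $(w,\vartheta)$ for almost every $w$.

The weights sum to one, and $\sum_j\beta_t^jf_t^j=\widehat f_t$. The continuous mapping theorem gives
\[
 \sqrt n(\widehat Q_{t,n}-Q_{t,n}^*)\Rightarrow U_t+\Phi_t(\widehat f_t-A_t\delta).
\]
By convexity, the squared norm of the left side is at most $n\max_j\|\widehat Q_{t,n}^{j}-Q_{t,n}^*\|^2$. It is thus uniformly integrable, and second moments converge. The cross term has mean zero by Assumption~\ref{ass}(b), because $\widehat f_t$ is a function of $(w_t,\ldots,w_K)$. The same argument applies to each library member. Summing over $t$ proves both limits, and Theorem~\ref{thm:rule} gives the last assertion. \qed

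\end{document}
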